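\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\om}{\bm{\omega}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{How Much Privacy Can a Rising Noise Amplitude Save in Convex Federated Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) with differential privacy (DP), the amplitude of the Gaussian noise can change between global aggregations. Convergence bounds favor a decaying amplitude, yet a geometrically rising one has been reported to work best on a convex model. This paper determines how much privacy budget can be lost by forbidding the users' noise to rise. For smooth convex losses in dimension $d$, we consider the largest factor by which a schedule of $M$ aggregations can be cheaper than every non-increasing schedule that reaches the same loss with comparable probability. This factor is $\Theta(\min\{M,\ln d\})$ for geometric schedules, $\Theta(\min\{M,\sqrt d\})$ for non-decreasing schedules, and $\Theta(\min\{M,\sqrt{d\ln(2+M^2/d)}\})$ for arbitrary schedules. For long geometric schedules it is $(1+o(1))\ln d$. The upper bounds come from explicit, data-independent schedules that nearly reproduce the law of the final model, with the server supplying additional noise. The lower bounds hold even if the competing amplitude and number of aggregations are adjusted online. They use a convex loss that turns the norm of the early noise into a lasting bias, an effect that quadratic losses cannot produce.
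\end{abstract}

\section{Introduction}
Federated learning (FL) keeps the training data at the users, but the models they upload can still reveal those data. Differential privacy (DP) limits this leakage by adding noise to each upload~\cite{wei}. Every upload consumes part of a fixed privacy budget, so the designer has to decide when to spend it.

Most studies spend it late. Lee and Kifer~\cite{lee} reduced the noise when training stalled, and Yu \textit{et al.}~\cite{yu} used prescribed decay rules. Hong \textit{et al.}~\cite{hong} minimized a convergence bound under the Polyak--\L ojasiewicz condition. For gradient descent with a fixed step size, they obtained a geometrically decaying variance and a logarithmic improvement over constant noise. In~\cite{kiani}, FL users saved budget in early rounds for use in later ones. Recently, Biccari and Song~\cite{biccari} treated the schedule as a control of the nonlinear training dynamics. They derived optimality conditions, a numerical method, and an explicit allocation in the linear--quadratic case.

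Yuan \textit{et al.}~\cite{yuan} allowed both directions. Their noise variance is a geometric series with an arbitrary ratio $\vartheta>0$, and it can be adjusted online together with the number of aggregations. In their experiments, $\vartheta>1$ gave the best results on two of three models, one of which was a support vector machine (SVM) with a convex loss.

This observation raises a question that, to our knowledge, has not been studied. \emph{Can a convex problem require rising noise and, if so, how much privacy is at stake?} The convergence bounds for plain gradient descent cannot tell, since they always give earlier noise a smaller weight. A quadratic model cannot tell either, since it always prefers decaying noise (Lemma~\ref{lem:quad}).

This paper answers the question up to constant factors, for the actual loss of the algorithm in~\cite{yuan} rather than for a bound on it. The contributions are as follows.
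\begin{itemize}
\item We bound the change in the law of the final model when the noise variances are raised. This yields a non-increasing replacement for any schedule, with an explicit privacy cost.
\item We construct a smooth convex loss on which a rising schedule reaches an exact minimizer with probability $0.95$, while every non-increasing policy needs $\Omega(\min\{M,\sqrt d\})$ times its budget. The policy may know the loss, adapt its amplitude, and stop at any time.
\item We obtain matching bounds for geometric, non-decreasing and arbitrary schedules (Theorem~\ref{thm:main}). In particular, the geometric family realizes only a factor $\ln d$ of the available factor $\sqrt d$.
\end{itemize}

The upper bounds use the shifting technique of Feldman \textit{et al.}~\cite{feldman}, in the mean-square form of Altschuler and Chewi~\cite{altschuler}. The choice of shifts parallels that of Bravo \textit{et al.}~\cite{bravo}, who treated maps with a modulus of continuity. The lower bounds use a Moreau envelope to prescribe a gradient trajectory, a known device; see, e.g.,~\cite{ma}.

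Section~\ref{sec:model} describes the model. Section~\ref{sec:upper} constructs the replacement schedules, and Section~\ref{sec:lower} shows that they are optimal. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $\Pi_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$, and $a_+=\max\{a,0\}$. The vectors $\bm Z,\bm Z_m,\bm Z_m'$ are independent and standard Gaussian. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. Table~\ref{tab} lists the main symbols.

\begin{table}[!t]
\caption{Main Symbols}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$d$, $M$, $\tau$ & Dimension, number of aggregations, local iterations per round\\
$\om(m)$, $\Phi_m$ & Global model and noiseless update of round $m$\\
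$v_m$ & Noise variance of a given schedule in round $m$\\
$W_m$ & Remaining variance $v_m+\cdots+v_M$\\
$u_m$, $v'_m$ & User variance and total variance of a competing policy\\
$B(v)$ & Privacy cost $\sum_m 1/v_m$\\
$\Gamma$ & Largest gain over non-increasing policies\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

\subsection{Federated Learning}
We use Algorithm~1 of~\cite{yuan} with equal aggregation weights. There are $U$ users with losses $f_1,\dots,f_U$ on $\R^d$, and $F=\frac1U\sum_k f_k$. In round $m$, a set $\mathcal K_m$ of $K$ users is selected independently of the noise. Each selected user performs $\tau$ gradient steps of size $\eta$, clips the model to the ball $\mathcal B_C$ of radius $C\in(0,\infty]$ after each step, and adds noise $\mathcal N(0,Kv_m\bm I)$. Averaging gives
\begin{equation}\label{eq:fl}
\om(m)=\Phi_m(\om(m-1))+\sqrt{v_m}\,\bm Z_m,\qquad
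\Phi_m=\frac1K\sum_{k\in\mathcal K_m}\big(\Pi_{\mathcal B_C}\circ(\mathrm{Id}-\eta\nabla f_k)\big)^{\tau}.
\end{equation}

\begin{assumption}\label{ass}
Each $f_k$ is convex and $L$-smooth, and $\eta\le1/L$.
\end{assumption}

A \emph{problem} is a choice of $f_1,\dots,f_U$, $K$, $\tau$, $\eta$, $C$ and $\om(0)$ that satisfies Assumption~\ref{ass}. Gradient steps and projections are then $1$-Lipschitz, and hence so is each $\Phi_m$.

A \emph{schedule} is a vector $v\in(0,\infty)^M$, and $P_v$ denotes the resulting law of $\om(M)$. The schedule is \emph{geometric} if $v_m=\vartheta^{m-1}v_1$ for some $\vartheta>0$.

\subsection{Threat Model}
As in~\cite{yuan}, the server follows the protocol but may inspect all uploads. Only the users' noise protects against it. The server may add further Gaussian noise to the average, which neither consumes budget nor earns privacy credit. We allow this so that a comparison of schedules measures savings in privacy, and not any benefit that training may draw from noise itself.

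\section{Proposed Replacement of a Varying Noise Amplitude}\label{sec:upper}
This section shows how to make the users' noise non-increasing while nearly preserving the law of the final model.

\subsection{Definition of the Privacy Cost}
\begin{definition}[Privacy Cost]
The cost of user noise with variances $v$ is $B(v)=\sum_m1/v_m$.
\end{definition}

If a local update has sensitivity $\Delta s$, the uploads of each user satisfy zero-concentrated DP with parameter $(\Delta s)^2B(v)/(2K)$~\cite{bun}. The same guarantee holds for adaptively chosen variances whose cost is bounded on every run~\cite{zrnic}. In the calibration of~\cite[Thm.~1]{yuan}, $\epsilon^2$ is likewise proportional to $B(v)$. We only compare ratios of costs, so the constant of proportionality plays no role.

\subsection{Sensitivity of the Final Model to the Noise Amplitude}
\begin{theorem}\label{thm:kl}
Let $v'_m\ge v_m$ for all $m$, and let $W_m=v_m+\dots+v_M$. For every problem in dimension $d$,
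\begin{equation}\label{eq:kl}
\KL(P_{v'}\,\|\,P_v)\le\frac d2\sum_{m=1}^M\frac{v'_m-v_m}{W_m}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kl}.
\end{proof}

Extra noise in a round is therefore harmless if it is small compared with a $1/d$ fraction of the noise still to come.

\subsection{Proposed Non-Increasing Noise Variance}
Given $v$, the users switch to a non-increasing schedule $u$, and the server adds variance $(v_m-u_m)_+$. The total variance becomes $v'_m=\max\{u_m,v_m\}$. Let $x_d>4$ be the positive solution of $e^x=25d(2+x)^2$, so that $x_d=\ln d+2\ln\ln d+O(1)$ as $d\to\infty$.

\begin{theorem}\label{thm:upper}
For every schedule $v$, there is a non-increasing schedule $u$, depending only on $v$ and $d$, such that $P_{v'}$ and $P_v$ are within total variation distance $0.1$ for every problem in dimension $d$, and
\begin{equation}\label{eq:upper}
\frac{B(u)}{B(v)}\le
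\begin{cases}
2+x_d, & \text{if $v$ is geometric};\\
4\sqrt d, & \text{if $v$ is non-decreasing};\\
\displaystyle\min_{r\in\{1,\dots,M\}}\big\{r+4\sqrt{d\ln(M/r)}\big\}, & \text{for every $v$}.
\end{cases}
\end{equation}
The last bound is at most $M$, and it holds for
\begin{equation}\label{eq:recipe}
u_m=\max\left\{\frac1{B(v)},\ \frac25\sqrt{\frac{W_m}{d\,B(v)}}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} concerns the whole law of the final model, so it also covers test accuracy. For rising $v$, the first two bounds are achieved with constant $u$. The proof further shows that a geometric schedule with $v_M/v_1>e^{x_d}$, a threshold of order $d\ln^2d$, can be replaced by constant user noise at no extra cost.
\end{remark}

\section{Gain of a Varying Noise Amplitude over Non-Increasing Policies}\label{sec:lower}
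This section shows that all three bounds in~\eqref{eq:upper} have the right order, even against online adjustment.

\subsection{Definitions}
\begin{definition}[Policy]
Before each round $m$, a policy either stops and outputs the current global model, or chooses a user variance $u_m>0$ and a total variance $v'_m\ge u_m$. The choice may depend on the problem, the past global models, and independent randomness. The policy is non-increasing if $u_1\ge u_2\ge\cdots$ on every run. Its cost is the supremum of $\sum_m1/u_m$ over all runs. A run reaches the target $\gamma$ if it stops at a model with $F\le\gamma$.
\end{definition}

\begin{definition}[Gain]
For a problem and a target $\gamma$, let $B^{\downarrow}$ be the infimum of the costs of non-increasing policies that reach $\gamma$ with probability at least $0.8$. Define
\[
\Gamma_{\rm all}(d,M)=\sup\frac{B^\downarrow}{B(v)},
\]
where the supremum is over problems in dimension $d$, targets $\gamma$, and schedules $v$ of length $M$ that reach $\gamma$ with probability at least $0.9$. Restricting $v$ to non-decreasing or geometric schedules defines $\Gamma_\uparrow$ and $\Gamma_{\rm geo}$, respectively.
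\end{definition}

The following elementary fact shows that a gain above one requires nonlinear dynamics.

\begin{lemma}\label{lem:quad}
Let all $f_k$ be quadratic and $C=\infty$. Sorting a schedule into non-increasing order does not increase the expected final loss, and at most doubles the probability of missing any target.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

\subsection{Lower Bound Analysis}
Suppose that a window of rounds injects total variance $V$ into a scalar $w$ and into a vector $\bm z$ of dimension about $d$. A projection onto the cone $\{\|\bm z\|\le w\}$ then moves $w$ by about $\sqrt{dV}/2$. Noise injected after this projection moves $w$ only by its standard deviation. Early variance thus counts about $d$ times as much as late variance. We build a single convex loss whose gradient steps perform such a projection after each of $J$ windows and accumulate the results.

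Let $n_0$ be the absolute constant of Lemma~\ref{lem:settle} in Appendix~\ref{app:hard}, and put $N=M-n_0$.

\begin{definition}[Windowed Schedule]
A schedule $v$ is $(J,V)$-windowed if its last $n_0$ variances differ by a factor of at most $2$, and there are nonempty intervals of rounds $I_j=\{a_j,\dots,b_j\}$ such that
\[
b_j+2<a_{j+1},\qquad V_j:=\sum_{m\in I_j}v_m=4^{J-j}V,\qquad j=1,\dots,J,
\]
where $a_{J+1}:=N$. For such a schedule, set $\alpha_m=2^{-|\{j:\,b_j+2>m\}|}$ and $\Sigma=\sum_{m=1}^M\alpha_m^2v_m$.
\end{definition}

\begin{theorem}\label{thm:hard}
Let $\kappa\in(0,1/8]$, and let $d\ge d_0(\kappa)$ be sufficiently large. Let $v$ be $(J,V)$-windowed, let $\bar B>0$, and suppose that $\phi\in(0,1]$ and $g>0$ satisfy
\begin{equation}\label{eq:cond}
(\phi-2\kappa)\sqrt g\ge1+\frac R{\sqrt d}\left(1+\frac{\sqrt\Sigma}{J\sqrt V}\right),\qquad R=10^7.
\end{equation}
For any $U,K,\tau$, there are a problem in dimension $d$, with a common Lipschitz loss and $\min F=0$, and a target $\gamma>0$ such that:
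\begin{enumerate}
\item The schedule $v$ ends at $F=0$ with probability at least $0.95$.
\item Suppose that a policy has cost at most $\bar B$, and that each of its runs of at least $N$ rounds satisfies $\sum_{m\in I_j}v'_m\ge gV_j$ for at least $\phi J$ indices $j$. Then it reaches $\gamma$ with probability at most $0.1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\subsection{Optimal Gain}
A non-increasing policy that keeps the noise low in a window must keep it low in all later rounds, and must pay for those rounds. Together with Theorems~\ref{thm:upper} and~\ref{thm:hard}, this gives the main result.

\begin{theorem}\label{thm:main}
For all $d$ and $M$ larger than an absolute constant,
\begin{align}
\Gamma_{\rm geo}(d,M)&\asymp\min\{M,\ln d\},\\
\Gamma_{\uparrow}(d,M)&\asymp\min\{M,\sqrt d\},\\
\Gamma_{\rm all}(d,M)&\asymp\min\Big\{M,\sqrt{d\ln(2+M^2/d)}\Big\}.
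\end{align}
Moreover, $\Gamma_{\rm geo}(d,M)=(1+o(1))\ln d$ if $d\to\infty$ and $M/\ln d\to\infty$. All these statements remain true when $U$, $K$ and $\tau$ are fixed.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
When $\epsilon^2$ is proportional to the cost and $M\ge\sqrt d$, rising noise can reduce $\epsilon$ by a factor of order $d^{1/4}$, whereas a geometric series achieves only order $\sqrt{\ln d}$. Two noise levels suffice for the larger factor: about half of the budget is spent on the first $\lceil M/\sqrt d\rceil$ rounds.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with the Opposite Direction}
The advantage of decaying noise is not limited by the dimension. Let $d=\tau=\eta=1$ and $C=\infty$. Take the Huber loss whose gradient step is $\omega\mapsto\operatorname{sign}(\omega)(|\omega|-H)_+$, and start at $(M-\frac12)H$ with $H$ large. The schedule $(M,\dots,M,1)$ costs at most $2$ and gives $|\omega(M)|\le2$ with probability above $0.9$.

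A fixed non-decreasing schedule that achieves $|\omega|\le 2$ with probability $0.8$ has last variance at most $4$, by the bound on the Gaussian density. All its variances are then at most $4$, so for large $H$ it needs at least $M$ rounds. Its cost is at least $M/4$.

\subsection{Scope of the Results}
The results concern the last iterate with a fixed step size. They compare probabilities of reaching a target, rather than expected losses. The hard losses are purpose-built and not strongly convex, and the constants in the lower bounds are far from practical. They prove that convex problems can require rising noise. They do not establish that the same effect caused the SVM results in~\cite{yuan}.

The upper bounds hold for every clipping threshold, while the hard problems use $C=\infty$. A finite $C$ also works if the total injected variance is capped by any prescribed number $Q$. Indeed, the origin minimizes the hard loss, so gradient steps do not increase $\|\om\|$. By the maximal inequality, clipping then occurs with probability at most $(\|\om(0)\|^2+dQ)/C^2$, which is negligible for large $C$.

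\section{Conclusion}\label{sec:concl}
This paper has determined the largest privacy saving that convex FL can obtain by letting the users' noise rise. For long training runs, the saving is of order $\ln d$ for geometric schedules and $\sqrt d$ for non-decreasing ones. Schedules that rise and fall repeatedly can gain a further factor of order $\sqrt{\ln(M^2/d)}$. Explicit non-increasing schedules match all three orders without knowledge of the data.

\appendices

\section{Proof of Theorem~\ref{thm:kl}}\label{app:kl}
Put $e_m=v'_m-v_m$ and $W_{M+1}=0$. Starting from $\bm X_0=\bm Y_0=\om(0)$, define
\begin{align*}
\bm X_m&=\Phi_m(\bm X_{m-1})+\sqrt{e_m}\,\bm Z'_m+\sqrt{v_m}\,\bm Z_m,\\
\bm r_m&=\Phi_m(\bm X_{m-1})-\Phi_m(\bm Y_{m-1})+\sqrt{e_m}\,\bm Z'_m,\\
\bm Y_m&=\Phi_m(\bm Y_{m-1})+\frac{v_m}{W_m}\bm r_m+\sqrt{v_m}\,\bm Z_m.
\end{align*}
Then $\bm X_m-\bm Y_m=(W_{m+1}/W_m)\bm r_m$. In particular, $\bm Y_M=\bm X_M$ has law $P_{v'}$. Since $\Phi_m$ is $1$-Lipschitz and $\bm Z'_m$ is independent of the past, $\E\|\bm r_m\|^2\le\E\|\bm X_{m-1}-\bm Y_{m-1}\|^2+de_m$. By induction,
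\[
\frac{\E\|\bm r_m\|^2}{W_m^2}\le d\sum_{i=1}^m\frac{e_i}{W_i^2}.
\]

Condition on all $\mathcal K_m$ and all $\bm Z'_m$. The vectors $\bm Z_1,\dots,\bm Z_{m-1}$, and hence $\bm r_m$, can then be recovered from $\bm Y_1,\dots,\bm Y_{m-1}$. Thus $\bm Y$ has the Gaussian transitions of~\eqref{eq:fl}, with the means shifted by $v_m\bm r_m/W_m$. The chain rule, data processing and joint convexity of the KL divergence give
\[
\KL(P_{v'}\|P_v)\le\frac12\sum_{m=1}^Mv_m\frac{\E\|\bm r_m\|^2}{W_m^2}
\le\frac d2\sum_{i=1}^M\frac{e_i}{W_i^2}\sum_{m=i}^Mv_m=\frac d2\sum_{i=1}^M\frac{e_i}{W_i}.
\]

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $B=B(v)$ and $\bar v=W_1/M$. By Theorem~\ref{thm:kl} and Pinsker's inequality, the total variation distance is at most $0.1$ whenever
\begin{equation}\label{eq:suff}
\mathcal E:=\sum_m\frac{(u_m-v_m)_+}{W_m}\le\frac1{25d}.
\end{equation}
We use two facts. First, $(a-b)_+\le a^2/(4b)$ for $a,b>0$. Second, if $v$ is non-decreasing, then $W_m\ge M\bar v/2$ for $m\le M/2$.

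\emph{Geometric schedules.} If $v$ is non-increasing, take $u=v$. Otherwise, measure variances in units of $v_1$, and let $x=(M-1)\ln\vartheta>0$. Since $e^x\ge1+x$,
\[
B\ge\int_0^{M-1}\vartheta^{-t}\,dt=(M-1)\frac{1-e^{-x}}x\ge\frac{M-1}{1+x}.
\]
Also $B\ge1$, so $M\le(2+x)B$. It follows that $\bar v=e^xB/M\ge e^x/(2+x)$.

If $x\le x_d$, take $u_m=1$. Then $\mathcal E=0$ and $B(u)=M\le(2+x_d)B$. If $x>x_d$, take $u_m=2+x$, so that $B(u)\le B$. As $x>4$, we have $2+x\le e^{x/2}$, and so $v_m<u_m$ implies $m\le M/2$. Hence $\mathcal E\le(2+x)/\bar v\le(2+x)^2e^{-x}\le1/(25d)$.

\emph{Non-decreasing schedules.} Take $u_m=u_0:=M/(4\sqrt dB)$, which costs $4\sqrt dB$. The rounds with $v_m<u_0$ form an initial segment of length at most $u_0B\le M/2$. Since $\bar v\ge M/B$,
\[
\mathcal E\le\frac{2B}{M^2}\sum_m\frac{u_0^2}{4v_m}=\frac1{32d}.
\]

\emph{Arbitrary schedules.} The schedule~\eqref{eq:recipe} is non-increasing. Since $v_m\ge1/B$, the first fact gives $(u_m-v_m)_+\le W_m/(25dBv_m)$, which implies~\eqref{eq:suff}.

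To bound its cost, let $a_i=v_{M-i+1}$ and $A_n=a_1+\dots+a_n$. We need Knopp's inequality $\sum_nn/A_n\le2B$~\cite{knopp}, whose proof is short. By Cauchy--Schwarz, $n^2(n+1)^2/4\le A_n\sum_{i\le n}i^2/a_i$. Therefore
\[
\sum_n\frac n{A_n}\le\sum_i\frac{i^2}{a_i}\sum_{n\ge i}\frac4{n(n+1)^2}
\le\sum_i\frac{2i^2}{a_i}\sum_{n\ge i}\Big(\frac1{n^2}-\frac1{(n+1)^2}\Big)\le 2B.
\]
The last $r$ rounds cost at most $rB$. By Cauchy--Schwarz again, the others cost at most
\[
\frac52\sqrt{dB}\sum_{n=r+1}^M\frac1{\sqrt{A_n}}\le\frac52\sqrt{dB}\,\sqrt{2B\ln(M/r)}\le4B\sqrt{d\ln(M/r)}.
\]

\section{Proof of Lemma~\ref{lem:quad}}\label{app:quad}
Condition on the selected users. Each $\Phi_m$ is affine, with a linear part $\bm A_m$ of norm at most one. The final model is Gaussian, and its mean does not depend on $v$. Its covariance is $\sum_mv_m\bm P_m\bm P_m^\top$, where $\bm P_m=\bm A_M\cdots\bm A_{m+1}$ and $\bm P_M=\bm I$.

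Since $\bm A_m\bm A_m^\top\preceq\bm I$, the matrices $\bm P_m\bm P_m^\top$ increase with $m$ in the semidefinite order. Exchanging adjacent variances $v_{m-1}<v_m$ therefore decreases the covariance. Thus, if $\bm X$ is the output of the sorted schedule, there is a conditionally independent centered Gaussian vector $\bm\xi$ such that both $\bm X+\bm\xi$ and $\bm X-\bm\xi$ have law $P_v$. Both claims follow from $F(\bm X)\le\frac12F(\bm X+\bm\xi)+\frac12F(\bm X-\bm\xi)$.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
For a convex Lipschitz function $G$, the Moreau envelope
\[
f(\om)=\min_{\bm p}\Big\{G(\bm p)+\tfrac12\|\bm p-\om\|^2\Big\}
\]
is convex, Lipschitz and $1$-smooth. The unique minimizer $\prox_G(\om)$ equals $\om-\nabla f(\om)$ and is $1$-Lipschitz in $\om$~\cite{moreau}.

\subsection{Three Lemmas}
The first lemma uses one coordinate $h$ as a clock that triggers a prescribed sequence of projections.

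\begin{lemma}\label{lem:clock}
Let $\mathcal C_1,\dots,\mathcal C_T\subseteq\R^{d-1}$ be closed convex sets containing the origin, with $\mathcal C_1=\R^{d-1}$. For $H>0$, put
\[
c_i=\frac{Hi(i-1)}2,\qquad h_i=c_{i+1}+\frac H2,\qquad \ell_i(h)=H\sum_{l=1}^i(h-c_l),
\]
and define
\[
G_0(h,\bm x)=\max\Big\{0,\ \max_{1\le i\le T}\big[\ell_i(h)+\tfrac H4\dist(\bm x,\mathcal C_i)\big]\Big\}.
\]
If $\|\bm x\|\le H/4$, then:
\begin{enumerate}
\item $\prox_{G_0}(h_i+\xi,\bm x)=(h_{i-1}+\xi,\Pi_{\mathcal C_i}\bm x)$ for $1\le i\le T$ and $|\xi|\le H/4$;
\item $G_0(h,\bm x)=0$ for $h\le0$, and $\prox_{G_0}(h,\bm x)=(\min\{h,0\},\bm x)$ for $h\le H$.
\end{enumerate}
\end{lemma}
\begin{proof}
If a convex function $\tilde G\le G_0$ agrees with $G_0$ at $\prox_{\tilde G}(\om)$, then this point is also $\prox_{G_0}(\om)$.

For the first claim, let $\tilde G$ be the $i$-th bracket. It has slope $iH=h_i-h_{i-1}$ in $h$, and $\dist(\bm x,\mathcal C_i)\le H/4$. Its proximal point is therefore the stated one. There, $c_i+H/4\le h\le c_{i+1}-H/4$, so $\ell_i(h)$ exceeds zero and every other $\ell_l(h)$ by at least $H^2/4$. All distance terms are at most $H^2/16$, because $\|\Pi_{\mathcal C_i}\bm x\|\le H/4$. Hence $\tilde G=G_0$ at this point.

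For $h\le0$, we have $\ell_1(h)\le0$ and $\ell_i(h)\le-H^2$ for $i\ge2$, so $G_0=0$. The second claim follows with $\tilde G=\max\{0,Hh\}$.
\end{proof}

The second lemma is a form of the transience of Brownian motion. It prevents a policy from steering the model by adapting the amplitude.

\begin{lemma}\label{lem:trans}
Let $n\ge3$ and $\bm S_0=0\in\R^n$. Suppose that, given the past, $\bm S_m-\bm S_{m-1}$ is $\mathcal N(0,q_m\bm I)$, where $q_m\ge0$ is determined by the past. Put $Q_m=q_1+\dots+q_m$. For $A,r>0$,
\[
\Pr\big[\exists m:\ Q_m\ge A,\ \|\bm S_m\|\le r\big]\le\E\min\Big\{1,\Big(\frac r{\sqrt A\,\|\bm Z\|}\Big)^{n-2}\Big\}.
\]
The right side is at most $r/\sqrt A$ if $n=3$. For $r=(1-\kappa)\sqrt{nA}$ with fixed $\kappa\in(0,1)$, it tends to zero as $n\to\infty$.
\end{lemma}
\begin{proof}
The function $\psi(\bm x)=\min\{1,(r/\|\bm x\|)^{n-2}\}$ is superharmonic, so $\psi_q(\bm x)=\E\psi(\bm x+\sqrt q\bm Z)$ is non-increasing in $q$. Let $\Psi_m=\psi_{(A-Q_m)_+}(\bm S_m)$. Its conditional mean is $\psi_{q_m+(A-Q_m)_+}(\bm S_{m-1})\le\Psi_{m-1}$. Thus $\Psi$ is a nonnegative supermartingale, and it reaches $1$ on the event in question. The maximal inequality bounds the probability by $\Psi_0$, which is the right side. The last two claims follow from $\E\|\bm Z\|^{-1}=\sqrt{2/\pi}$ in $\R^3$, and from $\|\bm Z\|/\sqrt n\to1$ in probability.
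\end{proof}

\begin{lemma}\label{lem:settle}
There is an integer $n_0$ such that, for any $n_0$ independent centered Gaussian variables whose variances differ by a factor of at most $2$, all partial sums are positive with probability at most $0.01$.
\end{lemma}
\begin{proof}
Consider the partial sums of lengths $l,l^2,\dots,l^7$. Their pairwise correlations lie in $[0,\sqrt{2/l}]$. As $l\to\infty$, the probability that all seven are positive therefore tends to $2^{-7}<0.01$, uniformly in the variances. Take $n_0=l^7$ with $l$ large.
\end{proof}

\subsection{Construction of the Loss}
Let $n=d-12$. Choose $d_0(\kappa)\ge16$ so that, for all $d\ge d_0(\kappa)$, the bound of Lemma~\ref{lem:trans} with $r=(1-\kappa)\sqrt{nA}$ is at most $\kappa/100$. Note that $n\ge d/4$. Write $\om=(h,\bm x)$, where
\[
\bm x=(\bm s,\bm y,\bm w,\bm z)\in\R^3\times\R^4\times\R^4\times\R^n.
\]
Here, $\bm z$ collects the noise of a window, $\bm w$ records its norm, $\bm y$ accumulates these records, and $\bm s$ reveals the total noise. A superscript $(1)$ denotes a first coordinate. Set
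\[
D=\sqrt\Sigma+J\sqrt V,\qquad \bar Q=10^{10}W_1,\qquad H=40\sqrt{d\bar Q}.
\]

Apply Lemma~\ref{lem:clock} with $T=\tau N$, and let $\om(0)=(h_T,0)$. The sets $\mathcal C_T,\dots,\mathcal C_1$ correspond, in this order, to the first $T$ local iterations. For each $j$, assign
\begin{itemize}
\item $\{\bm w=0,\ \bm z=0\}$ to the first iteration of round $a_j$;
\item $\{\|\bm z\|\le w^{(1)}+\sqrt{nV_j}\}$ to the first iteration of round $b_j+1$;
\item $\{\bm y=\bm w\}$ to the first iteration of round $b_j+2$.
\end{itemize}
All other sets, including $\mathcal C_1$, equal $\R^{d-1}$. Finally, put
\[
\mathcal T=\{\|\bm s\|\le300\sqrt{W_1},\ \|\bm y\|\le300D\},\qquad
G=G_0+\lambda\dist(\cdot,\mathcal T),\qquad
\lambda=\frac1{50\tau\sqrt{\max\{\bar B,B(v)\}}}.
\]
Every user's loss, and hence $F$, is the Moreau envelope of $G$. We take $\eta=L=1$ and $C=\infty$.

We have $F\ge0$, and $F=0$ wherever $G=0$, in particular at the origin. If $F(\om)\le\gamma$, then some point within distance $\sqrt{2\gamma}$ of $\om$ has $G\le\gamma$. Since $G\ge Hh$ and $G\ge\lambda\dist(\cdot,\mathcal T)$, we can fix $\gamma>0$ so small that
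\begin{equation}\label{eq:success}
F(\om)\le\gamma\quad\Longrightarrow\quad h\le H,\quad\|\bm s\|\le10^3\sqrt{W_1},\quad\|\bm y\|\le10^3D.
\end{equation}

\subsection{Analysis of the Iterates}
This subsection applies both to $v$ and to any policy of cost at most $\bar B$. The total variance of round $m$ is denoted by $v'_m$, and is set to zero after stopping.

\emph{Removing the term with $\lambda$.} The optimality condition for $\prox_G$ gives $\prox_G(\om)=\prox_{G_0}(\om-\lambda\bm\nu)$ for some $\|\bm\nu\|\le1$. The two proximal maps thus differ by at most $\lambda$, and their $\tau$-fold iterates by at most $\tau\lambda$.

Run the same policy with either map. By the chain rule, the KL divergence between the laws of the two histories, over any finite number of rounds, is at most
\[
\frac{\tau^2\lambda^2}2\,\E\sum_{m\text{ performed}}\frac1{v'_m}\le\frac1{5000}.
\]
By Pinsker's inequality and a limit over the number of rounds, the probability of stopping in any given set changes by at most $0.01$. From now on, each local iteration is $\prox_{G_0}$. Since $G_0$ does not depend on $\bm s$, this block is always the sum of its noise terms.

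\emph{Validity of the clock.} Let $\zeta^h_m,\bm\zeta^y_m,\bm\zeta^w_m,\bm\zeta^z_m$ be the noise added to the respective blocks in round $m$. Let $\xi_m=\sum_{i\le m}\zeta^h_i$. Say that the run \emph{exits} at the first $m$ with $\xi_m^2+\|\bm x(m)\|^2>H^2/16$.

Until then, Lemma~\ref{lem:clock} applies by induction. For $m\le N$, the prescribed projections are performed and $h(m)=h_{\tau(N-m)}+\xi_m$. In particular,
\begin{equation}\label{eq:clock}
h(m)\ge5H/4\ \text{ for } m<N,\qquad H/4\le h(N)\le3H/4.
\end{equation}
For $m>N$, the local iterations leave $\bm x$ unchanged, and $h(m)=\min\{h(m-1),0\}+\zeta_m^h\le H/2$.

None of the projections increases $\|\bm x\|$. Hence, up to and including the exit, the conditional mean of $\xi_m^2+\|\bm x(m)\|^2$ grows by at most $dv'_m$ in round $m$. Stop at the exit, or just before the total variance would exceed $\bar Q$. Markov's inequality gives
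\begin{equation}\label{eq:exit}
\Pr[\text{the run exits while its total variance is at most }\bar Q]\le16d\bar Q/H^2=0.01.
\end{equation}

\emph{The accumulated bias.} Projection onto $\{\|\bm z\|\le t\}$ replaces $t$ by $\max\{t,(t+\|\bm z\|)/2,0\}$. The cone projection in round $b_j+1$ therefore increases $w^{(1)}$ by an amount $p_j\ge0$ with
\begin{equation}\label{eq:push}
\frac{E_j}2\le p_j\le|E_j|,\qquad
E_j=\|\bm z_j\|-\sqrt{nV_j}-\sum_{m\in I_j}\zeta_m^{w,(1)},\qquad
\bm z_j=\sum_{m\in I_j}\bm\zeta^z_m.
\end{equation}
We regard $p_j$ as a function of the noise in $I_j$, so that it is defined even after an exit. The projection in round $b_j+2$ replaces $\bm y$ by $(\bm y+\bm w)/2$.

Put $\beta_j=2^{j-J-1}$. Let $\alpha'_m=\beta_j$ for $a_j\le m\le b_j+1$, and $\alpha'_m=0$ for all other $m$. Then $\alpha'_m\le\alpha_m$ and $\beta_j\sqrt{V_j}=\sqrt V/2$. After $m\ge N$ rounds without an exit,
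\begin{equation}\label{eq:y}
\bm y(m)=\sum_{j=1}^J\beta_jp_j\,\bm e_1+\bm S_m,\qquad
\bm S_m:=\sum_{i\le m}\big(\alpha_i\bm\zeta_i^y+\alpha'_i\bm\zeta_i^w\big),
\end{equation}
where $\bm e_1$ is the first unit vector of $\R^4$.

\subsection{Success of the Schedule $v$}
Under $v$, we have $\E E_j^2\le3V_j$, because $\E(\|\bm Z\|-\sqrt n)^2\le\E(\|\bm Z\|^2-n)^2/n=2$ in $\R^n$. Also $\E\|\bm S_M\|^2\le8\Sigma$. The expression for $\bm y(M)$ in~\eqref{eq:y} thus has expected norm at most $J\sqrt V+\sqrt{8\Sigma}\le3D$. Its norm exceeds $300D$ with probability at most $0.01$. Likewise, $\|\bm s(M)\|>300\sqrt{W_1}$ with probability at most $0.01$.

An exit has probability at most $0.01$ by~\eqref{eq:exit}. Without an exit, \eqref{eq:clock} and the recursion after it give
\[
h(M)=\min_{N<k\le M}\sum_{m=k}^M\zeta_m^h.
\]
By Lemma~\ref{lem:settle}, this minimum is positive with probability at most $0.01$.

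Outside these four events, $\om(M)\in\mathcal T$ and $G_0(\om(M))=0$, so $F(\om(M))=0$. Adding the $0.01$ for the term with $\lambda$ proves the first claim.

\subsection{Failure of the Competing Policy}
Let $Q_m=\sum_{i\le m}(\alpha_i^2+\alpha_i'^2)v'_i$. Let $\tilde S_m$ be the first coordinate of $\bm S_m$, with the weights $\alpha'_i$ halved for $i\in\bigcup_jI_j$. Its increments are conditionally centered, and their conditional variances sum to at most $Q_m$. Call window $j$ \emph{atypical} if $\sum_{m\in I_j}v'_m\ge gV_j$ and $\|\bm z_j\|\le(1-\kappa)\sqrt{ngV_j}$.

Each of the following events has probability at most $0.01$.
\begin{enumerate}
\item At some time, the total variance is at least $\bar Q$ and $\|\bm s\|\le10^3\sqrt{W_1}$ (Lemma~\ref{lem:trans}).
\item The run exits while its total variance is at most $\bar Q$ (by~\eqref{eq:exit}).
\item For some $m$, $Q_m\ge10^{10}D^2$ and the last three coordinates of $\bm S_m$ have norm at most $10^3D$ (Lemma~\ref{lem:trans}).
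\item For some $m$, $Q_m\le10^{10}D^2$ and $|\tilde S_m|\ge10^6D$ (Kolmogorov's maximal inequality, stopping before $Q_m$ exceeds $10^{10}D^2$).
\item More than $\kappa J$ windows are atypical (Lemma~\ref{lem:trans}, the choice of $d_0$, and Markov's inequality).
\end{enumerate}

Suppose that none of them occurs, and that the policy stops after round $m$ with $F\le\gamma$. By~\eqref{eq:success} and the exclusion of the first two events, the run has not exited. By~\eqref{eq:clock}, $m\ge N$, so~\eqref{eq:y} holds. The last three coordinates of $\bm y(m)$ and $\bm S_m$ coincide. Excluding the third and fourth events therefore gives $Q_m<10^{10}D^2$ and $|\tilde S_m|<10^6D$.

By the hypothesis on the policy, at least $(\phi-\kappa)J$ windows have $\|\bm z_j\|>(1-\kappa)\sqrt{ngV_j}$. Using~\eqref{eq:push}, \eqref{eq:cond} and $n\ge d/4$, we obtain
\begin{align*}
y^{(1)}(m)&\ge\frac12\sum_j\beta_j\big(\|\bm z_j\|-\sqrt{nV_j}\big)+\tilde S_m\\
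&\ge\frac{J\sqrt{nV}}4\big((\phi-2\kappa)\sqrt g-1\big)-10^6D
\ge\frac{RD}8-10^6D>10^3D.
\end{align*}
This contradicts~\eqref{eq:success}. Including the $0.01$ for the term with $\lambda$, the policy reaches $\gamma$ with probability at most $0.06$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The replacement in Theorem~\ref{thm:upper} is a non-increasing policy that reaches the target with probability at least $0.9-0.1$. The upper bounds follow from~\eqref{eq:upper}, with $r=M$ and $r=\min\{M,\lceil\sqrt d\rceil\}$ in its last line.

For the lower bounds, we use one observation. If a non-increasing policy performs rounds $b+1,\dots,b+l$ and spends at most $c$ on them, then
\begin{equation}\label{eq:mono}
v'_m\ge u_m\ge u_b\ge l/c\qquad\text{for all }m\le b.
\end{equation}
In each case below, \eqref{eq:mono} shows that every non-increasing policy of cost at most $\bar B$ satisfies the hypothesis in the second claim of Theorem~\ref{thm:hard}. The gain is then at least $\bar B/B(v)$.

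\emph{Geometric schedules.} Fix $\kappa\in(0,1/8]$, and set
\[
a=\min\Big\{\frac1{2n_0},\frac{(1-\kappa)\ln d}M\Big\},\qquad v_m=e^{a(m-1)},\qquad k=\lceil\kappa/a\rceil.
\]
Use the single window $I_1=\{1,\dots,k\}$. We have $a(N-k)\ge aM-3/2$. For large $d$ and $M$, $aM\ge3$, and so $N-k\ge3$. The last $n_0$ variances differ by a factor of at most $e^{1/2}$. Thus $v$ is $(1,V)$-windowed, with $k\le V\le e^\kappa k$.

Since $\Sigma\le e^{aM}/a$, we have $\Sigma/V\le d^{1-\kappa}/\kappa$. For $d$ large in terms of $\kappa$, condition~\eqref{eq:cond} therefore holds with $\phi=1$ and $\sqrt g=(1+\kappa)/(1-2\kappa)$. Take $\bar B=(N-k)/(ge^\kappa)$. By~\eqref{eq:mono}, a run of at least $N$ rounds has variance at least $ge^\kappa k\ge gV$ in $I_1$. As $B(v)\le1+1/a$,
\[
\Gamma_{\rm geo}\ge\frac{aM-3/2}{(1+a)ge^\kappa}.
\]
With $\kappa=1/8$, this is of order $\min\{M,\ln d\}$. If $d\to\infty$ and $M/\ln d\to\infty$, then $a\to0$ and eventually $aM=(1-\kappa)\ln d$. Letting $\kappa\to0$ afterwards gives $\liminf\Gamma_{\rm geo}/\ln d\ge1$, which matches the upper bound $2+x_d$.

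In the remaining two cases, let $\kappa=1/8$, $\phi=1/2$ and $\sqrt g=4(1+28R)$. Then~\eqref{eq:cond} holds whenever
\begin{equation}\label{eq:cond2}
\sqrt\Sigma\le27J\sqrt{dV}.
\end{equation}

\emph{Non-decreasing schedules.} Let $k=\lceil M/\sqrt d\rceil$, so that $N-k\ge M/2$ for large $d$ and $M$. Put $v_m=k$ for $m\le k$ and $v_m=M$ otherwise, and use $I_1=\{1,\dots,k\}$. Then $B(v)\le2$, $V=k^2$ and $\Sigma\le M^2\le dV$, so~\eqref{eq:cond2} holds.

Take $\bar B=M/(2gk)$. By~\eqref{eq:mono}, a run of at least $N$ rounds has $v'_m\ge gk$ throughout $I_1$. Hence
\[
\Gamma_\uparrow\ge\frac M{4gk}\ge\frac{\min\{M,\sqrt d\}}{8g}.
\]

\emph{Arbitrary schedules.} If $M<8\sqrt d$, the preceding bound suffices. Otherwise, let $J\ge1$ be the largest integer with $M\ge2^{J+2}\sqrt{dJ}$. Put $r=\lfloor M/2^{J+2}\rfloor$ and $k_j=2^{J-j}$. Since $M<2^{J+3}\sqrt{d(J+1)}$,
\begin{equation}\label{eq:rJ}
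\tfrac12\sqrt{dJ}\le r\le3\sqrt{dJ},\qquad \ln(2+M^2/d)\le7J.
\end{equation}
For large $d$, we have $r\ge\max\{n_0,3\}$.

Block $j$ consists of a window $I_j$ of $k_j$ rounds with variance $k_j$, followed by a plateau of $rk_j$ rounds with variance $rk_j$. Place blocks $1,\dots,J$ consecutively, ending at round $N$. They fit, since they occupy $(r+1)(2^J-1)\le M/2$ rounds. Give variance $M$ to all earlier rounds and variance $r$ to the last $n_0$ rounds. This schedule is $(J,1)$-windowed, and $B(v)\le2J+2\le4J$.

The earlier rounds have $\alpha_m=2^{-J}$ and contribute at most $4^{-J}M^2\le64r^2$ to $\Sigma$. Block $j$ has $\alpha_m\le1/k_j$ and contributes at most $1+r^2$. The last $n_0$ rounds contribute at most $r^2$. Thus $\Sigma\le81Jr^2$, and~\eqref{eq:cond2} follows from~\eqref{eq:rJ}.

Take $\bar B=Jr/(2g)$. On a run of at least $N$ rounds, at least $J/2$ plateaus cost at most $r/g$ each. For each of them, \eqref{eq:mono} gives $v'_m\ge gk_j$ throughout $I_j$, so the variance in that window is at least $gk_j^2=gV_j$. Therefore, by~\eqref{eq:rJ},
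\[
\Gamma_{\rm all}\ge\frac r{8g}\ge\frac1{16g}\sqrt{\frac{d\ln(2+M^2/d)}7},
\]
which completes the proof.

\end{document}
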